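\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\N}{\mathcal{N}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which Coalitions Can Gain from Budget Transfers in Networked Contest Games?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a networked contest game, each player divides a fixed budget among bilateral contests with its neighbors. A player who gives part of that budget away can end up better off. For the lottery winning rule, D\'iaz-Garc\'ia, Bullo and Marden showed that if two players are joined by a path other than a direct edge, then some item values and budgets make a transfer between them mutually beneficial. We strengthen this to an exact characterization, valid for every assignment of positive values and for coalitions of every size. On a connected network, a coalition has a mutually beneficial transfer at some budget profile if and only if two of its members are joined by a path that passes through one or more non-members and no other member. This holds for every Tullock exponent in $(0,1]$, and when only a fixed positive fraction of each donation arrives. If such a path exists, one donor suffices on an open set of budgets. Otherwise no transfer of any size benefits all members. We also determine, among budget profiles with interior equilibria, which sets of players can all be profitable recipients of small transfers from one donor at the same profile.
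\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{ompetitors} with limited resources often face several opponents at once. Contest games describe such situations through a success function, which turns the resources committed to an item into winning probabilities~\cite{csf}. When every item is disputed by two players, the rivalries form a graph. Conflict networks of this kind were studied by Franke and \"Ozt\"urk~\cite{franke}. Their equilibria, and the spread of local shocks through them, are analyzed in~\cite{xzz,cortes}.

Because shocks spread, a gift of resources can redirect the donor's opponents enough to repay its cost. Kovenock and Roberson~\cite{kr} found this effect for two Colonel Blotto players with a common adversary, and Rietzke and Roberson~\cite{rr} examined its robustness. An analogous effect in exchange economies goes back to Gale~\cite{gale}. For two allies and one adversary, later work covers transfers that lose resources in transit~\cite{ineff}, transfers of contests~\cite{mech}, and uncertainty~\cite{fog}; see also the survey~\cite{survey}.

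For general networks, the strongest result we know is due to D\'iaz-Garc\'ia, Bullo and Marden~\cite[Theorem~1]{dbm}, following their conference paper~\cite{dbmconf}. Under the lottery rule, if players $a$ and $b$ are connected after the edge $(a,b)$ is removed, then there are item values and budgets for which a lossless transfer from $a$ to $b$ benefits both. The values are chosen by their construction, so the theorem does not say whether a network with prescribed values admits an alliance. In the converse direction, they rule out the case where $b$ is the only neighbor of $a$~\cite[Lemma~5]{dbm}.

This leaves two questions: \textit{do the item values matter for whether an alliance is possible?} and \textit{exactly which groups of players can form one?} Our contributions are as follows. First, we show that the values do not matter. Any coalition that has an \emph{ear}, meaning a path between two members through outsiders, has a mutually beneficial transfer on an open set of budgets, whatever the positive values are. This holds for all Tullock exponents $r\in(0,1]$ and for lossy transfers, which were proposed as future work in~\cite{dbm}. Second, we prove that a coalition without an ear never has a mutually beneficial transfer. For pairs, this shows that the condition of~\cite{dbm} is necessary. Third, we characterize the sets of players that can simultaneously be profitable recipients of small transfers from one donor at an interior equilibrium.

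Section~\ref{sec:model} describes the model. Section~\ref{sec:main} states the characterization and reduces it to a sequence of lemmas. Section~\ref{sec:many} treats simultaneous partners, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. Detailed proofs are in the Appendix.

\section{Model}\label{sec:model}
\subsection{Networked Contests}
We use the model of~\cite{dbm}. Let $\G=(\P,\E,v)$ be a connected simple graph on $n\ge2$ players. Each edge $(i,j)$ is an item of value $v_{ij}=v_{ji}>0$. We set $v_{ij}=0$ for non-edges, write $\N_i$ for the neighbors of $i$, and write $V$ for the total value of all items. Player $i$ has a budget $B_i>0$ and chooses allocations $x_{ij}\ge0$ with $\sum_{j\in\N_i}x_{ij}=B_i$. Its payoff is
\[
U_i(x)=\sum_{j\in\N_i}v_{ij}\,\alpha(x_{ij},x_{ji}),\qquad
\alpha(s,t)=\frac{s^r}{s^r+t^r},
\]
with $\alpha(0,0)=1/2$. The exponent $r\in(0,1]$ is fixed, and $r=1$ is the lottery rule. Lemma~\ref{lm:eq} below shows that pure Nash equilibria exist and all give the same payoffs, denoted by $U_i^*(B)$.

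\subsection{Coalitions and Transfers}
A \emph{coalition} is a set $S\subseteq\P$ with $|S|\ge2$. As in~\cite{ineff}, only a fraction $\eta\in(0,1]$ of each donation reaches its recipient. A \emph{transfer} within $S$ consists of amounts $\tau_{ij}\ge0$, for distinct $i,j\in S$, such that
\[
B_i'=B_i-\sum_{j}\tau_{ij}+\eta\sum_{j}\tau_{ji}>0\qquad(i\in S).
\]
Budgets outside $S$ do not change. The transfer is \emph{mutually beneficial} if $U_i^*(B')>U_i^*(B)$ for every $i\in S$. The setting of~\cite[Theorem~1]{dbm} is $|S|=2$ and $r=\eta=1$.

An \emph{ear} of $S$ is a path with at least two edges whose endpoints are distinct members of $S$ and whose other vertices lie outside $S$. Equivalently, $S$ has an ear when some component of $\G-S$ is adjacent to two members of $S$. This can be checked in linear time.

\section{Characterization of Mutually Beneficial Coalitions}\label{sec:main}
Our main result is the following.

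\begin{theorem}\label{thm:main}
Let $\G$ be a connected graph with arbitrary positive values, let $r,\eta\in(0,1]$, and let $S$ be a coalition.
\begin{enumerate}
\item[(i)] If $S$ has an ear and $a$ is an endpoint of it, then there is a nonempty open set of budget profiles at each of which $S$ has a mutually beneficial transfer whose only donor is $a$.
\item[(ii)] If $S$ has no ear, then $S$ has no mutually beneficial transfer at any budget profile.
\end{enumerate}
\end{theorem}

An ear of $\{a,b\}$ is exactly a path from $a$ to $b$ that avoids the edge $(a,b)$. For pairs we therefore obtain the following strengthening of~\cite[Theorem~1]{dbm}.

\begin{corollary}\label{cor:pair}
For distinct players $a,b$ and any $r,\eta\in(0,1]$, the following are equivalent.
\begin{enumerate}
\item[(a)] Players $a$ and $b$ are connected in $(\P,\E\setminus\{(a,b)\})$.
\item[(b)] For some positive values and some budgets, a transfer from $a$ to $b$ is mutually beneficial.
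\item[(c)] For all positive values, there is a nonempty open set of budgets at which some transfer from $a$ to $b$ is mutually beneficial.
\end{enumerate}
\end{corollary}

In (c), the item disputed by $a$ and $b$ may be worth far more than all other items together. The budgets we construct depend on $v$, $r$ and $\eta$. They may be very unequal, and we give no lower bound on the size of the gains.

\subsection{Equilibria in Terms of Per-unit Costs}
We describe equilibria by the multipliers $\lambda_i$ of the budget constraints, called \emph{costs}. This parametrization, and its use for differentiating payoffs, come from~\cite[Lemmas~1 and~2]{dbm}, where $r=1$ and all costs are positive. Since Theorem~\ref{thm:main}(ii) concerns all budgets, we must also allow a zero cost. This occurs when a player is so rich that its opponents abandon their contests with it. Define
\[
p_{ij}=\frac{\lambda_j^r}{\lambda_i^r+\lambda_j^r},\qquad
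w_{ij}=r\,v_{ij}\,p_{ij}\,p_{ji}
\]
on edges, and $w_{ij}=0$ on non-edges.

\begin{lemma}\label{lm:eq}
Every budget profile has a pure equilibrium. Moreover:
\begin{enumerate}
\item[(a)] A feasible profile $x$ is an equilibrium if and only if there are costs $\lambda\in\R_{\ge0}^n$ such that each edge, with its ends suitably named, satisfies one of
\begin{align}
&\lambda_i,\lambda_j>0,\quad \lambda_ix_{ij}=\lambda_jx_{ji}=w_{ij};\label{eq:int}\\
&r=1,\quad\lambda_i=0<\lambda_j,\quad x_{ji}=0,\quad x_{ij}\ge \frac{v_{ij}}{\lambda_j}.\label{eq:bdry}
\end{align}
In both cases the winning probabilities are $p_{ij}$ and $p_{ji}$.
\item[(b)] Let $\Delta$ denote differences between two equilibria, possibly for different budgets. On every edge,
\begin{equation}\label{eq:mono}
\Delta\lambda_i\,\Delta x_{ij}+\Delta\lambda_j\,\Delta x_{ji}\le0.
\end{equation}
\item[(c)] The budgets determine the costs, and hence the payoffs $U_i^*=\sum_{j\in\N_i}v_{ij}p_{ij}$.
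\end{enumerate}
\end{lemma}

Inequality~\eqref{eq:mono} is a form of the monotonicity used for concave games in~\cite{rosen} and for conflict networks in~\cite{xzz}.

Call a budget profile \emph{interior} if all its costs are positive. For $r<1$ every profile is interior. Any $\lambda\in\R_{>0}^n$ is the cost vector of the interior profile given by $B_i(\lambda)=\sum_jw_{ij}/\lambda_i$. For such $\lambda$, put $\ell_i=\log\lambda_i$ and
\[
\sigma_{ij}=r(p_{ij}-p_{ji})=r\tanh\frac{r(\ell_j-\ell_i)}{2}.
\]
Thus $\sigma_{ij}=-\sigma_{ji}\in(-1,1)$. Define matrices $M$ and $L$ by
\begin{align*}
(M\phi)_i&=\sum_{j\in\N_i}w_{ij}\big[(1-\sigma_{ij})\phi_i+\sigma_{ij}\phi_j\big],\\
(L\phi)_i&=\sum_{j\in\N_i}w_{ij}(\phi_i-\phi_j).
\end{align*}

\begin{lemma}\label{lm:lin}
The interior profiles form an open set, on which $U^*$ is smooth and $M$ is invertible. The variation $d\ell=-\phi$ gives
\begin{equation}\label{eq:var}
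\lambda_i\,dB_i=(M\phi)_i,\qquad dU_i^*=(L\phi)_i.
\end{equation}
For a fixed player $a$ we have $\partial U_a^*/\partial B_j=\lambda_jy_j$, where $y$ is the unique solution of
\begin{equation}\label{eq:adj}
\sum_{i\in\N_j}w_{ij}\big[(1+\sigma_{ij})y_j+\sigma_{ij}y_i\big]=
\begin{cases}-w_{aj},&j\ne a,\\ \sum_iw_{ai},&j=a.\end{cases}
\end{equation}
\end{lemma}

\subsection{Outline of the Proof of Theorem~\ref{thm:main}}
\subsubsection{Coalitions with an Ear}
Since the values are prescribed, we cannot reduce the network to a path or a cycle by making the other items negligible. We choose the costs instead, on three scales.

The donor $a$ has cost $1$. A selected neighbor $c$ outside the coalition has a large cost $e^\kappa$, and everyone else has a far larger cost, close to $e^T$. A unit of the donor's own budget is then worth about $1$ to it, whereas a unit that $c$ diverts to other contests is worth about $e^\kappa$. This amplification outweighs the prescribed values and the loss in transit. Within the third scale, costs decrease slightly with the distance from $c$. This gives the effect of a gift the right sign at every distance.

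\begin{lemma}\label{lm:build}
Fix a player $a$ and a nonempty set $C\subseteq\N_a$ with at most one element in each component of $\G-a$. Let $F_1$ consist of the players outside $C$ in the components that meet $C$. There is a nonempty open set $\Omega$ of interior profiles with the following property. For every coalition $S$ with
\begin{equation}\label{eq:adm}
a\in S,\qquad S\cap C=\emptyset,\qquad S\cap F_1\neq\emptyset,
\end{equation}
there is a vector $\beta$, zero outside $S$, with
\[
\beta_j>0\quad(j\in S\setminus\{a\}),\qquad
\beta_a=-\frac1\eta\sum_{j\ne a}\beta_j,
\]
such that $\nabla U_i^*(B)^\top\beta>0$ for all $i\in S$ and $B\in\Omega$.
\end{lemma}

To deduce Theorem~\ref{thm:main}(i), let $a,c,\dots,b$ be an ear of $S$ and take $C=\{c\}$. Then $b\in F_1$, so~\eqref{eq:adm} holds. At each $B\in\Omega$, the transfer $\tau_{aj}=t\beta_j/\eta$ is mutually beneficial for all small $t>0$.

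\subsubsection{Coalitions without an Ear}
Derivatives at the initial budgets do not settle part (ii), since a large transfer can be mutually beneficial when small ones are not~\cite[Section~V]{dbm}. We use a global comparison for parts of the network attached at a single player.

\begin{lemma}\label{lm:branch}
Let $i$ be a player, and let $H\subseteq\P\setminus\{i\}$ have no neighbors outside $H\cup\{i\}$. Consider equilibria $x,x'$, with costs $\lambda,\lambda'$, for two budget profiles that agree on $H$. Let $Z,Z'$ be the total allocations of $i$ against $H$, and let $W,W'$ be its payoffs from those contests.
\begin{enumerate}
\item[(a)] If $\lambda_i'<\lambda_i$, then $Z'\ge Z$.
\item[(b)] If $0<\lambda_i'\le\lambda_i$, then $W'\ge W$.
\end{enumerate}
\end{lemma}

If $S$ has no ear, every outsider belongs to such a set $H$, attached at a member of $S$. We show that all members can gain only if all their costs fall, which takes more resources than the coalition has.

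\begin{lemma}\label{lm:noear}
Let $S$ be a coalition without an ear, and let $B,B'$ agree outside $S$. If $U_i^*(B')>U_i^*(B)$ for all $i\in S$, then $\sum_{i\in S}B_i'>\sum_{i\in S}B_i$.
\end{lemma}

A transfer never increases the total budget of $S$, so Lemma~\ref{lm:noear} proves Theorem~\ref{thm:main}(ii).

\begin{remark}
Corollary~\ref{cor:pair} also holds for disconnected graphs without isolated players, whose components are independent games. Indeed, suppose $b$ lies outside the component of $a$, and apply Lemma~\ref{lm:branch} with $i=a$ and $H$ the rest of that component. A donation gives $Z'<Z$, so $\lambda_a'\ge\lambda_a$. If $\lambda_a=0$, then $a$ already wins all its items. Otherwise part (b), with the equilibria exchanged, shows that $a$ does not gain.
\end{remark}

\section{Simultaneous Partners of a Single Donor}\label{sec:many}
Corollary~\ref{cor:pair} lets the budgets depend on the recipient. We now ask how many recipients one profile can serve. Call $b$ a \emph{partner} of $a$ at $B$ if all sufficiently small positive transfers from $a$ to $b$ are mutually beneficial for $\{a,b\}$.

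\begin{theorem}\label{thm:many}
Let $\G$ be connected with arbitrary positive values, let $r,\eta\in(0,1]$, and let $a\in\P$ and $D\subseteq\P\setminus\{a\}$. There is an interior profile at which every player in $D$ is a partner of $a$ if and only if every component of $\G-a$ contains a neighbor of $a$ that is not in $D$.

In particular, if $\G-a$ has $k$ components, the largest number of partners of $a$ at an interior profile is $n-1-k$.
\end{theorem}

Necessity rests on the following bounds.

\begin{proposition}\label{prop:half}
At every interior profile, $\partial U_a^*/\partial B_a\ge\lambda_a/2$. Moreover, every component of $\G-a$ contains a neighbor $c$ of $a$ with
\[
\frac{\partial U_a^*}{\partial B_c}<\frac12\,\frac{\partial U_a^*}{\partial B_a}.
\]
\end{proposition}

A small transfer to such a neighbor strictly harms $a$, which proves necessity in Theorem~\ref{thm:many}. For sufficiency, form $C$ by choosing in each component one neighbor of $a$ outside $D$. Then $D\subseteq F_1$, and Lemma~\ref{lm:build} applies with the same set $\Omega$ to every pair $\{a,b\}$ with $b\in D$.

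\section{Examples}\label{sec:ex}
In a tree, a coalition has an ear exactly when it induces a disconnected subgraph. Hence a connected group of players in a tree can never all gain from a transfer, while every other coalition can at suitable budgets.

In a $2$-connected graph, every coalition other than $\P$ has an ear, because a member that is the only neighbor of a component of $\G-S$ would be a cut vertex. At suitable budgets, any $n-1$ players can therefore all gain at the expense of the remaining one. By Theorem~\ref{thm:many}, any given player can also have $n-2$ partners at once.

For a numerical illustration, take the triangle on $a,c,b$ with unit values and $r=\eta=1$. The costs $(\lambda_a,\lambda_c,\lambda_b)=(1,5,35)$ correspond to
\[
(B_a,B_c,B_b)=(4300,\,1287,\,101)/25920.
\]
Solving~\eqref{eq:adj} gives $\nabla U_a^*\approx(1.49,\,-5.22,\,2.95)$ in the same order. So a marginal unit is worth about twice as much to $a$ in the hands of its rival $b$ as in its own. For a transfer from $a$ to $b$, the payoff derivatives at zero are about $1.46$ for $a$ and $22.4$ for $b$.

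\section{Conclusions}\label{sec:conc}
For Tullock exponents in $(0,1]$, whether a coalition in a connected network can gain from a transfer at some budgets depends only on whether it has an ear. The positive item values, the exponent and the transfer efficiency affect only the budgets at which this happens. We have not described all such budgets or the largest possible gain. These questions remain open, as does the case $r>1$, where pure equilibria may fail to exist.

\appendix
\subsection{Proof of Lemma~\ref{lm:eq}}
The function $\alpha(\cdot,t)$ is concave on $[0,\infty)$, and strictly so if $t>0$. Also $\alpha(s,t)+\alpha(t,s)=1$, and
\begin{equation}\label{eq:der}
s\,\partial_s\alpha(s,t)=r\,\alpha(s,t)\,\alpha(t,s)\qquad(s,t>0).
\end{equation}

\emph{Part (a).} At an equilibrium no edge has $x_{ij}=x_{ji}=0$. Otherwise $i$ could gain $v_{ij}/2$ there at an arbitrarily small loss elsewhere. The first-order conditions give $\lambda_i\ge0$ such that the marginal payoff of $i$ on each of its edges is at most $\lambda_i$, with equality where its allocation is positive. By concavity,
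\begin{equation}\label{eq:br}
x_{ij}\ \text{maximizes}\ v_{ij}\alpha(s,x_{ji})-\lambda_is\ \text{over}\ s\ge0.
\end{equation}

If $x_{ij},x_{ji}>0$, then~\eqref{eq:der} gives $\lambda_ix_{ij}=\lambda_jx_{ji}>0$. Hence $\alpha(x_{ij},x_{ji})=p_{ij}$, and~\eqref{eq:int} follows. If $x_{ji}=0<x_{ij}$, then $\lambda_i=0$. The marginal payoff of $j$ on this edge is infinite when $r<1$ and equals $v_{ij}/x_{ij}$ when $r=1$, which gives~\eqref{eq:bdry}. Conversely, each of \eqref{eq:int} and~\eqref{eq:bdry} implies~\eqref{eq:br} at both ends of the edge. Summing~\eqref{eq:br} over $j$ shows that $i$ plays a best response.

\emph{Part (b).} Let $x,x'$ be the two equilibria, and fix an edge. Write~\eqref{eq:br} for each end and each equilibrium, taking as $s$ the same player's allocation in the other equilibrium. Add the four inequalities. The terms in $\alpha$ sum to $2v_{ij}$ on each side, and what remains is~\eqref{eq:mono}.

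\emph{Part (c).} If the budgets agree, the left sides of~\eqref{eq:mono} sum to $\sum_i\Delta\lambda_i\Delta B_i=0$. So all the inequalities just added are equalities. Given $i$, choose $j$ with $x_{ij}>0$. Strict concavity of $\alpha(\cdot,x_{ij})$ gives $x_{ji}'=x_{ji}$. If this common value is zero, then $\lambda_i=\lambda_i'=0$. If it is positive, strict concavity also gives $x_{ij}'=x_{ij}$, so again $\lambda_i'=\lambda_i$.

\emph{Existence.} Restrict all allocations to be at least $\delta$, where $0<\delta<\min_iB_i/n$. A game with compact convex action sets and continuous payoffs, each concave in the player's own action, has a pure equilibrium~\cite{rosen}. Take one for the restricted game.

The largest allocation of $i$ is at least $B_i/n>\delta$, so its marginal payoff is maximal on that edge. By~\eqref{eq:der}, all marginal payoffs of $i$ are then at most $nV/B_i$. On an edge with $x_{ij}\le x_{ji}$, the product of the two winning probabilities is at least $x_{ij}/(4x_{ji})$. The marginal payoff of $i$ there is thus at least $rv_{ij}/(4x_{ji})$. It follows that the larger allocation on each edge is bounded below, independently of $\delta$.

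Let $x$ be a limit point of these equilibria as $\delta\to0$. No edge has two zero allocations, so the payoffs are continuous at $x$. The equilibrium inequalities pass to the limit for every deviation with positive entries. They extend to all deviations by approximation, because $\lim_{s\downarrow0}\alpha(s,t)\ge\alpha(0,t)$. \qed

\subsection{Proof of Lemma~\ref{lm:lin}}
With $d\ell=-\phi$, differentiation gives
\begin{align}
dp_{ij}&=r\,p_{ij}p_{ji}(\phi_i-\phi_j),\notag\\
d\log x_{ij}&=\phi_i-\sigma_{ij}(\phi_i-\phi_j).\label{eq:dx}
\end{align}
Summing over neighbors gives~\eqref{eq:var}. The matrix $M$ is a positive diagonal matrix plus a skew-symmetric one, so it is invertible. Thus $\lambda\mapsto B(\lambda)$ is a local diffeomorphism, and openness and smoothness follow using Lemma~\ref{lm:eq}(c).

Equation~\eqref{eq:adj} reads $M^\top y=Le_a$, where $e_a$ is the $a$th unit vector. Since $L$ is symmetric,
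\[
dU_a^*=e_a^\top L\phi=y^\top M\phi=\sum_j\lambda_jy_j\,dB_j,
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lm:build}}
We may assume $F_1\ne\emptyset$, since otherwise no coalition satisfies~\eqref{eq:adm}. Put $Q=\{a\}\cup C$, $F=\P\setminus Q$ and $F_0=F\setminus F_1$. The set $Q$ induces a star centered at $a$, and no edge joins $F_0$ to $F_1\cup C$. For $j\in F_1$, let $d(j)\ge1$ be the distance from $j$ to $C$ in $\G-a$. For $j\in F_0$, let $d(j)=0$. Choose the log-costs
\[
\ell_a=0,\quad \ell_c=\kappa\ \ (c\in C),\quad \ell_j=T-\eps d(j)\ \ (j\in F).
\]
We will fix $\eps>0$ small, then $\kappa$ large, then $T$ large. Unless stated otherwise, limits and $O(\cdot)$ refer to $T\to\infty$ with $\eps,\kappa$ fixed. All norms are maximum norms.

\emph{Step 1: the coefficients.} Let $\gamma=r\tanh(r\eps/2)$, with $\eps$ small enough that $\gamma\le1/3$. Adjacent $i,j\in F$ have $|d(i)-d(j)|\le1$, so
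\[
\sigma_{ij}=\gamma\,(d(i)-d(j)).
\]
Their weight $w_{ij}$ does not depend on $\kappa$ or $T$, and it tends to $rv_{ij}/4$ as $\eps\to0$. For adjacent $i\in Q$ and $j\in F$,
\begin{equation}\label{eq:cross}
\sigma_{ij}\to r,\qquad e^{rT}w_{ij}\to r\,v_{ij}\,e^{r\ell_i+r\eps d(j)}.
\end{equation}

Write $m_j=M_{jj}=\sum_{i\in\N_j}w_{ij}(1+\sigma_{ij})$, and note that $m_j\le V$. For large $T$, every $j\in F$ and $i\in\N_j$ satisfy $-1/3\le\sigma_{ij}<1$, and $\sigma_{ij}>0$ if $i\in Q$. Hence $|\sigma_{ij}|\le(1+\sigma_{ij})/2$, and
\begin{equation}\label{eq:dom}
\sum_{i\in\N_j}w_{ij}|\sigma_{ij}|\le\frac{m_j}2,\qquad w_{aj}\le m_j\qquad(j\in F).
\end{equation}

Let $M^\circ$ be the matrix $M$ of the star on $Q$ alone, with the same costs. It is invertible and independent of $T$. By~\eqref{eq:cross}, the blocks $M_{QQ}-M^\circ$, $M_{QF}$ and $M_{FQ}$ are $O(e^{-rT})$.

\emph{Step 2: sensitivities on $Q$.} Let $y$ solve~\eqref{eq:adj}. For the star alone, substitution shows that the solution is $y_a^\circ=1$ and $y_c^\circ=-1$ for $c\in C$. The equations indexed by $Q$ therefore give
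\[
\|y_Q-y^\circ\|=O(e^{-rT})\,(1+\|y\|).
\]
By~\eqref{eq:dom}, the equation indexed by $j\in F$ gives $|y_j|\le1+\|y\|/2$. Together these show that $\|y\|$ stays bounded, so
\begin{equation}\label{eq:core}
y_a\to1,\qquad y_c\to-1\quad(c\in C).
\end{equation}

\emph{Step 3: sensitivities on $F$.} For $j\in F$ set $u_j=e^{rT}m_jy_j$. Then~\eqref{eq:adj} becomes
\[
u_j=g_j+\gamma\sum_{i\in F\cap\N_j}(d(j)-d(i))\,\frac{w_{ij}}{m_i}\,u_i,
\]
where $g_j=-e^{rT}\big(w_{aj}+\sum_{i\in Q\cap\N_j}w_{ij}\sigma_{ij}y_i\big)$. By~\eqref{eq:cross} and~\eqref{eq:core}, $g\to e^{r\kappa}f-\hat f$, with
\[
f_j=r^2e^{r\eps}\sum_{c\in C}v_{cj},\qquad
\hat f_j=r(1+r)e^{r\eps d(j)}v_{aj}.
\]
Here $f_j>0$ if $d(j)=1$, and $f_j=0$ otherwise.

If $i\in F$ has a neighbor in $F$, then
\[
m_i\to\bar m_i:=\sum_{k\in F\cap\N_i}w_{ki}(1+\sigma_{ki})>0.
\]
Define $A_{ji}=(d(j)-d(i))w_{ij}/\bar m_i$ for adjacent $i,j\in F$, and $A_{ji}=0$ for all other $i,j\in F$. The bound $|\sigma_{ji}|\le(1+\sigma_{ji})/2$ shows that every absolute column sum of $\gamma A$ is at most $1/2$. So $I-\gamma A$ is invertible, and
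\begin{equation}\label{eq:ulim}
u\to e^{r\kappa}z-\hat z,
\end{equation}
where $z=(I-\gamma A)^{-1}f$ and $\hat z=(I-\gamma A)^{-1}\hat f$. Neither $z$ nor $\hat z$ depends on $\kappa$.

The rows of $A$ and the entries of $f$ indexed by $F_0$ vanish, so $z=0$ on $F_0$. We claim that $z>0$ on $F_1$ for small $\eps$. Write $z_j=\gamma^{d(j)-1}\zeta_j$ for $j\in F_1$. Then
\[
\zeta_j=f_j+\!\!\sum_{d(i)=d(j)-1}\!\frac{w_{ij}}{\bar m_i}\zeta_i
-\gamma^2\!\!\sum_{d(i)=d(j)+1}\!\frac{w_{ij}}{\bar m_i}\zeta_i,
\]
where both sums run over $i\in F_1\cap\N_j$. As $\eps\to0$, we have $\gamma\to0$, $f_j\to r^2\sum_{c\in C}v_{cj}$, and
\[
\frac{w_{ij}}{\bar m_i}\to\frac{v_{ij}}{\sum_{k\in F}v_{ik}}>0.
\]
Ordered by $d$, the limiting system is triangular with unit diagonal. Its solution is positive by induction on $d$: the source term is positive when $d(j)=1$, and every $j$ with $d(j)\ge2$ has a neighbor $i\in F_1$ with $d(i)=d(j)-1$. The claim follows by continuity. Fix such an $\eps$, and put $z_*=\min_{j\in F_1}z_j>0$.

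Now fix $\kappa$ so large that
\begin{equation}\label{eq:kappa}
\Theta:=\frac12e^{r\kappa}z_*-\frac32\sum_{j\in F}\Big(|\hat z_j|+\frac{Ve^{\eps n}}{\eta}\Big)>0.
\end{equation}

\emph{Step 4: a direction of transfer.} Let $S$ satisfy~\eqref{eq:adm}, and put $R=S\setminus\{a\}\subseteq F$. For $\phi\in\R^n$, let $\beta_i(\phi)=(M\phi)_i/\lambda_i$ be the budget variation from~\eqref{eq:var}. Call $\phi$ \emph{balanced} if
\[
\beta_i(\phi)=0\ \ (i\notin S),\qquad
\beta_a(\phi)=-\frac1\eta\sum_{j\in R}\beta_j(\phi).
\]
For large $T$, every balanced $\phi$ satisfies
\begin{equation}\label{eq:max}
|\phi_i|\le\|\phi\|/2\qquad(i\notin R).
\end{equation}
For $i\in F\setminus R$, this follows from $(M\phi)_i=0$ and~\eqref{eq:dom}. For $i\in Q$, note that the entries of $M$ are bounded and that $1/\lambda_j=O(e^{-T})$ on $R$. Since $r\le1$, the balance equations indexed by $Q$ give $\|M^\circ\phi_Q\|=O(e^{-rT})\|\phi\|$. This yields~\eqref{eq:max} on $Q$.

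By~\eqref{eq:max}, a balanced vector that vanishes on $R$ is zero. There are $n-|R|$ balance equations, so every vector on $R$ has a unique balanced extension. Let $\phi$ be the balanced vector equal to $1$ on $R$. Then $\|\phi\|=1$, and $|\phi_i|\le1/2$ outside $R$. By~\eqref{eq:dom},
\[
\rho_j:=(M\phi)_j/m_j\in[1/2,\,3/2]\qquad(j\in R).
\]
In particular, $\beta_j(\phi)>0$ on $R$.

\emph{Step 5: the donor gains.} By Lemma~\ref{lm:lin} and $\lambda_a=1$,
\[
e^{rT}(L\phi)_a=\sum_{j\in R}\rho_j\Big(u_j-\frac{y_a}{\eta}\,m_j\,e^{rT-\ell_j}\Big).
\]
For $T\ge0$ we have $m_je^{rT-\ell_j}\le Ve^{\eps n}$. Also $z\ge0$, and $R$ meets $F_1$. Hence~\eqref{eq:core}, \eqref{eq:ulim} and~\eqref{eq:kappa} give
\[
\liminf_{T\to\infty}e^{rT}(L\phi)_a\ge\Theta>0.
\]
There are finitely many coalitions. We can thus fix one $T$ for which~\eqref{eq:dom}, \eqref{eq:max} and $(L\phi)_a>0$ hold for all $S$ satisfying~\eqref{eq:adm}.

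\emph{Step 6: the recipients gain.} For $j\in R$,
\[
(L\phi)_j=\sum_{i\in\N_j\setminus R}w_{ij}(1-\phi_i).
\]
This is zero on $J=\{j\in R:\N_j\subseteq R\}$ and positive on $R\setminus J$.

Suppose $J\ne\emptyset$. The matrix $L$ is the Laplacian of a connected graph with positive weights, and $J\ne\P$, so $L_{JJ}$ is positive definite. Let $\psi$ be the balanced vector with $\psi_J=L_{JJ}^{-1}\mathbf 1$ and $\psi=0$ on $R\setminus J$. All neighbors of $J$ lie in $R$, so $(L\psi)_j=1$ on $J$. Replace $\phi$ by $\phi+t\psi$ with $t>0$ small. This keeps $\phi$ balanced, preserves the strict inequalities above, and makes $(L\phi)_j$ positive on $J$.

In either case, $\beta=\beta(\phi)$ has the required form, and $\nabla U_i^*(B(\lambda))^\top\beta=(L\phi)_i>0$ for all $i\in S$. By Lemma~\ref{lm:lin}, these finitely many strict inequalities persist on an open neighborhood $\Omega$ of $B(\lambda)$ consisting of interior profiles. \qed

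\subsection{Proof of Lemma~\ref{lm:branch}}
Let $\Delta$ denote primed minus unprimed quantities. Expand $\sum_{j\in H}\Delta\lambda_j\Delta B_j=0$ over edges. By~\eqref{eq:mono}, the edges inside $H$ contribute at most zero, so
\begin{equation}\label{eq:cut}
\sum_{j\in H\cap\N_i}\Delta\lambda_j\,\Delta x_{ji}\ge0.
\end{equation}
Summing~\eqref{eq:mono} over the edges from $i$ to $H$ now gives $\Delta\lambda_i\,\Delta Z\le0$. This proves (a).

For (b), put $k=\lambda_i/\lambda_i'\ge1$ and $h(s)=s^r/(1+s^r)$. For a fixed $j\in H\cap\N_i$, define
\[
s=\frac{\lambda_j}{\lambda_i},\quad s'=\frac{\lambda_j'}{\lambda_i'},\quad
\xi=\frac{\lambda_ix_{ji}}{v_{ij}},\quad \xi'=\frac{\lambda_i'x_{ji}'}{v_{ij}}.
\]
Then $p_{ij}=h(s)$ and $p_{ij}'=h(s')$. If $s>0$, then~\eqref{eq:int} says that $\xi$ is the derivative of $h$ at $s$. If $s=0$, then~\eqref{eq:bdry} gives $r=1$ and $\xi\ge1$. In both cases $\xi$ is a positive supergradient at $s$ of the strictly concave function $h$ on $[0,\infty)$. The same holds for $\xi'$ at $s'$, so
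\begin{equation}\label{eq:super}
h(s')-h(s)\ge\xi'(s'-s).
\end{equation}
Substitution gives
\[
\Delta\lambda_j\,\Delta x_{ji}=\frac{v_{ij}}k\,E,\qquad E:=(s'-ks)(k\xi'-\xi).
\]

If $k=1$, strict concavity gives $E\le0$, with equality only when $s=s'$. Then~\eqref{eq:cut} forces $s=s'$ for every $j$, and $W'=W$.

For $k>1$, we claim that
\begin{equation}\label{eq:key}
E\le(k-1)\big(h(s')-h(s)\big).
\end{equation}
Both sides vanish if $s=s'=0$. Otherwise there are three cases.
\begin{itemize}
\item Suppose $s'\ge ks$. Then $s'>s$, so $\xi\ge\xi'$ and $k\xi'-\xi\le(k-1)\xi'$. As $0\le s'-ks\le s'-s$, we get $E\le(k-1)\xi'(s'-s)$. Now apply~\eqref{eq:super}.
\item Suppose $s'\le s$. Then $s>0$, so $\xi'\ge\xi$ and $k\xi'-\xi\ge(k-1)\xi'>0$. As $s'-ks\le s'-s\le0$, we again get $E\le(k-1)\xi'(s'-s)$, and~\eqref{eq:super} applies.
\item Suppose $s<s'<ks$. Then $s>0$ and $E=(ks-s')(\xi-k\xi')$. If $\xi\le k\xi'$, then $E\le0$ and~\eqref{eq:key} holds. Otherwise
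\[
E\le(k-1)s(\xi-k\xi')\le(k-1)(s\xi-s'\xi').
\]
We have $s\xi=rh(s)(1-h(s))$, and likewise at $s'$. Since $r\le1$, the function $p\mapsto p+rp(1-p)$ is nondecreasing on $[0,1]$. Hence $h(s)+s\xi\le h(s')+s'\xi'$, which gives~\eqref{eq:key}.
\end{itemize}
Multiply~\eqref{eq:key} by $v_{ij}$ and sum over $j$. By~\eqref{eq:cut}, we obtain $0\le(k-1)(W'-W)$. \qed

\subsection{Proof of Lemma~\ref{lm:noear}}
Since $\G$ is connected and $S$ has no ear, each component of $\G-S$ is adjacent to exactly one member of $S$. Let $H_i$ be the union, possibly empty, of the components adjacent to $i\in S$. Lemma~\ref{lm:branch} applies to $i$ and $H_i$. Also, a path between two members cannot leave $S$ without containing an ear. So at least one edge has both ends in $S$.

Take equilibria $x,x'$ for $B,B'$, with costs $\lambda,\lambda'$. A player with $\lambda_i=0$ already wins all its items and cannot gain. Hence $\lambda_i>0$ on $S$.

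Choose $i\in S$ maximizing $\lambda_i'/\lambda_i$, and suppose this ratio is at least $1$. Every neighbor $j\in S$ has $\lambda_j'/\lambda_i'\le\lambda_j/\lambda_i$, so $p_{ij}'\le p_{ij}$. By Lemma~\ref{lm:branch}(b), with the equilibria exchanged, the payoff of $i$ against $H_i$ does not increase either. This contradicts the assumption that $i$ gains. Therefore
\[
\lambda_i'<\lambda_i\qquad\text{for all } i\in S.
\]

By Lemma~\ref{lm:branch}(a), no member spends less against outsiders in $x'$ than in $x$. It remains to show that $x_{ij}'+x_{ji}'>x_{ij}+x_{ji}$ on every edge inside $S$. For positive costs, \eqref{eq:dx} gives
\[
-\frac{\partial(x_{ij}+x_{ji})}{\partial\ell_i}
=(x_{ij}+x_{ji})\Big(\frac{\lambda_j}{\lambda_i+\lambda_j}-\sigma_{ij}\Big).
\]
This is positive if $\sigma_{ij}\le0$. It is also positive if $\sigma_{ij}>0$, because then $r\le1$ implies
\begin{equation}\label{eq:tanh}
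\sigma_{ij}\le\tanh\frac{\ell_j-\ell_i}{2}=\frac{\lambda_j-\lambda_i}{\lambda_i+\lambda_j}.
\end{equation}
So the total allocation on an edge is strictly decreasing in each of its two costs. This settles the case $\lambda_i',\lambda_j'>0$. If instead $\lambda_i'=0$, say, then $r=1$ and
\[
x_{ij}'\ge\frac{v_{ij}}{\lambda_j'}>\frac{v_{ij}}{\lambda_i+\lambda_j}=x_{ij}+x_{ji}.
\]
Adding up all allocations of the members of $S$ proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:half}}
Let $y$ solve~\eqref{eq:adj}, and write $\sigma_j=\sigma_{aj}$. Fix a component $H$ of $\G-a$. Multiply the equation indexed by $j\in H$ by $y_j$, and sum over $H$. On edges inside $H$, the mixed terms cancel by antisymmetry and the square terms are nonnegative. Therefore
\begin{equation}\label{eq:energy}
\sum_{j\in H\cap\N_a}w_{aj}\,y_j\big[(1+\sigma_j)y_j+\sigma_jy_a+1\big]\le0.
\end{equation}
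The equation indexed by $a$ can be written as
\[
\sum_{j\in\N_a}w_{aj}\big[1-(1-\sigma_j)y_a+\sigma_jy_j\big]=0.
\]
Sum~\eqref{eq:energy} over all components, and add $1-y_a$ times this identity. We obtain
\begin{multline*}
\sum_{j\in\N_a}w_{aj}\Big[(1+\sigma_j)(y_j^2+y_j)\\
+(1-y_a)\big(1-(1-\sigma_j)y_a\big)\Big]\le0.
\end{multline*}
The first term in the bracket is at least $-(1+\sigma_j)/4$. If $y_a<1/2$, the second exceeds $(1+\sigma_j)/4$, a contradiction. So $y_a\ge1/2$, which is the first assertion.

By~\eqref{eq:energy}, some $c\in H\cap\N_a$ satisfies
\[
y_c\big[(1+\sigma_c)y_c+\sigma_cy_a+1\big]\le0.
\]
If $y_c\le0$, the second assertion is immediate. If $y_c>0$, then $(1+\sigma_c)y_c<-\sigma_cy_a$, so $\sigma_c<0$ and $\lambda_c<\lambda_a$. By~\eqref{eq:tanh}, $-\sigma_c\le(\lambda_a-\lambda_c)/(\lambda_a+\lambda_c)$. Hence
\[
\lambda_cy_c<\lambda_c\,\frac{-\sigma_c}{1+\sigma_c}\,y_a
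\le\frac{\lambda_a-\lambda_c}{2}\,y_a<\frac{\lambda_ay_a}{2}.
\]
By Lemma~\ref{lm:lin}, this is the second assertion. \qed

\end{document}
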